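# Optimal Instance-Specific Accuracy for Differentially Private Basic Reproduction Numbers in Directed and Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic reproduction number $R_0$ of a networked epidemic is the spectral radius of a matrix of sensitive edge weights. Chen et al. released it under differential privacy for undirected networks, with an error bound that grows with the number of edges, and left directed networks open. We give a pure differentially private mechanism for both cases and compare its error, on every network, with the local modulus of continuity of $R_0$. At any fixed confidence level, the error is within a factor $O(\log\log n)$ of the modulus on undirected networks with $n$ nodes. On directed networks the factor is $O(\log\log N\cdot\log\log\log N)$, where $N$ is the normalized range of $R_0$. We prove that both factors are optimal, and we also determine the optimal factors for the mean error. The undirected mechanism runs in polynomial time. So does the directed one, either at the cost of a logarithmic factor or with the modulus taken over all nonnegative matrices.

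## I. Introduction

Networked compartmental models describe an epidemic by a weighted graph whose nodes are communities. Their best known summary is the basic reproduction number $R_0=\rho(W)$, the spectral radius of the next generation matrix $W$. The entries of $W$ come from travel and contact records, so publishing $R_0$ discloses something about those records.

Chen et al. [1] posed this as a differential privacy problem in which two networks are adjacent if their weight matrices are within Frobenius distance $k$. They add truncated Gaussian noise of scale $\sigma_{\rm BG}$ to the $m$ nonzero weights. For symmetric $W$, their main theorem [1, Theorem 2] gives

$$\mathbb E|\tilde R_0-R_0|\le\sigma_{\rm BG}\sqrt m,\qquad \mathrm{Var}|\tilde R_0-R_0|\le\sigma_{\rm BG}^2m. \tag{1}$$

They leave the non-symmetric case open. That case is the typical one, since even symmetric transmission rates give a non-symmetric $W$ when neighboring communities recover at different rates.

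For symmetric $W$, the growth in $m$ is easy to remove: by Weyl's inequality, the Laplace mechanism has mean error $k/\epsilon$ [2], [3]. This stronger baseline still has two defects. It does not adapt to the network, and it fails for directed networks, where $\rho$ is not Lipschitz.

We therefore measure error against the *local modulus* $\omega(W)$, which is essentially the largest change in $R_0$ under a perturbation of $W$ of size $k/\epsilon$. We make the following contributions.

1. We show that $\omega(W)$ controls how far $R_0$ can fall under perturbations of any size, without assuming symmetry (Theorem 1).
2. We give an $\epsilon$-differentially private mechanism whose error on every network is at most $\omega(W)$ times the factor in the table below (Theorem 2).
3. We prove that no $\epsilon$-differentially private mechanism can improve the order of any entry of the table (Theorem 3).

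| | Fixed confidence | Mean error |
|---|---|---|
| Undirected | $\log\log n$ | $\log n$ |
| Directed | $\log\log N\cdot\log\log\log N$ | $\log N\cdot\log\log N$ |

On a $d$-regular graph with equal weights, for example, the mean error is $O\big((k/\epsilon)\sqrt{d/n}\,\log n\big)$. For fixed $d$ this tends to zero as the network grows, while (1) tends to infinity.

**Relation to prior work:** The sequel [5] to [1] allows directed networks, but it privatizes local and cluster reproduction numbers rather than $\rho(W)$. Private modeling of transmission in contact networks is studied in [6].

The local modulus as a benchmark is due to Asi and Duchi [4]; see also [7]. They show that the inverse sensitivity mechanism is optimal up to a logarithmic factor in general, and nearly up to a doubly logarithmic factor for sample-monotone functions. Those factors multiply the *radius* of the modulus. For $\rho$, doubling the radius can increase the modulus by an unbounded factor, and Section V gives networks on which inverse sensitivity has polynomially larger error than ours. Its score is also NP-hard to compute for directed networks. Indeed, the squared distance from a 0/1 matrix to the nonnegative matrices with $\rho=0$ is the size of a minimum feedback arc set.

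Our mechanism borrows three ideas:

- Sequences that interlace on adjacent inputs appear in the recursive mechanism [8], in ladder functions [9], and in the shifted inverse mechanism [10].
- Private selection among geometrically spaced noise scales appears in [11]. For undirected networks, a doubly logarithmic upper bound can also be obtained by combining that method with Theorem 1(b).
- Lower bounds by packing go back to [12].

The main new ingredients are the interlacing sequences for directed networks, a selection rule that tolerates their superlinear decay, and the matching hard instances.

## II. Background and Problem Formulation

### A. Notation

Inequalities between matrices are entrywise, as are the maximum $\vee$ and the minimum $\wedge$. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms. Logarithms are natural unless marked, and $\log_+=\max\{\log,0\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We use freely that $0\le X\le Y$ implies $\rho(X)\le\rho(Y)$.

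### B. Networked Epidemic Models

In the networked SIS and SIR models on $n\ge2$ communities, the infected fractions obey $\dot x=\mathrm{diag}(s)Bx-\Gamma x$. Here $s$ lists the susceptible fractions, $B\ge0$ holds the transmission rates, and the positive diagonal matrix $\Gamma$ holds the recovery rates. The next generation matrix is $W=\Gamma^{-1}B$, and $R_0=\rho(W)$.

### C. Differential Privacy

We keep the privacy notion of [1], which adapts the weight adjacency of [13].

**Definition 1.** Fix $k,\epsilon>0$. Two admissible matrices are *adjacent* if $\|W-W'\|_F\le k$. A mechanism $\mathcal M$ is *$\epsilon$-differentially private* if $\mathbb P[\mathcal M(W)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(W')\in S]$ for all adjacent $W,W'$ and all Borel sets $S$. ◊

### D. Setup for Private Analysis

As in [1], the edge set $E\subseteq\{1,\dots,n\}^2$ and bounds on the weights are public, and the analyst receives only $\tilde R_0$. Let $m=|E|\ge1$. The bounds $0\le\underline W\le\bar W$ vanish off $E$, and $\bar W$ is positive on $E$.

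A *directed class* is a set $\mathcal W=\{W:\underline W\le W\le\bar W\}$. An *undirected class* consists of the symmetric members of such a set with symmetric bounds. Connectivity is not required. Put

$$\tau=\frac k\epsilon,\qquad \sigma_0=\frac{\tau}{\sqrt n},\qquad \bar R=\rho(\bar W),\qquad N=16+\frac{\bar R}{\sigma_0},\qquad \Lambda=\max_{(i,j)\in E}\frac{\bar w_{ij}}{\underline w_{ij}}\in[1,\infty].$$

**Definition 2** (Local modulus). For $W\in\mathcal W$, let

$$\omega_0(W)=\max\{|\rho(X)-\rho(W)|:X\in\mathcal W,\ \|X-W\|_F\le\tau\}$$

and $\omega(W)=\max\{\omega_0(W),\sigma_0\}$. The *unstructured modulus* $\omega^\circ(W)\ge\omega(W)$ is defined in the same way, with $X$ ranging over all nonnegative matrices. ◊

### E. Problem Statement

**Problem 1.** Bound the possible decrease of $R_0$ in terms of $\omega(W)$.

**Problem 2.** Design an $\epsilon$-differentially private mechanism with error at most $A\,\omega(W)$ at every $W\in\mathcal W$.

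**Problem 3.** Determine the smallest possible order of $A$.

### F. Matrix and Probability Background

**Lemma 1** (Kingman [14]). If each entry of a nonnegative matrix $X(z)$ is identically zero or log-convex in $z$ on a convex set, then $\rho(X(z))$ is convex in $z$.

**Lemma 2** ([15, Theorem 1], rescaled). Let $X\ge0$ and $r>\rho(X)$. The least Frobenius distance from $X$ to a matrix of spectral radius at least $r$ is $1/\|(rI-X)^{-1}\|_2$, and a nonnegative matrix attains it.

**Lemma 3** ([2], [16]). Suppose that a score $q(W,r)$ changes by at most $\Delta$ between adjacent inputs. Then sampling $r$ with density proportional to $e^{-cq(W,r)}$ is $2c\Delta$-differentially private. Adding Laplace noise of scale $b$ to a number that changes by at most $\Delta$ is $(\Delta/b)$-differentially private. Privacy parameters add under adaptive composition and are preserved by post-processing.

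## III. Sensitivity Analysis of $R_0$

We first justify the benchmark. Part (a) below is the standard two-point bound [4]. Part (b) shows that the floor $\sigma_0$ in Definition 2 is normally inactive.

**Lemma 4.** Let $W\in\mathcal W$.

(a) If $\epsilon\le1$, every $\epsilon$-differentially private mechanism has error at least $\omega_0(W)/2$, with probability at least $1/9$, at some input within distance $\tau$ of $W$.

(b) If $\rho(W)>0$ and $w_{ij}+\sigma_0\le\bar w_{ij}$ on $E$, then $\omega(W)=\omega_0(W)$.

*Proof:* See Appendix A. ∎

On directed networks, $R_0$ can fall by far more than $\omega(W)$ within distance $2\tau$. Consider a directed cycle of length $p$ with one weight equal to $2\tau$ and the others large and public. Then $\omega(W)\le R_0/p$, yet setting the light weight to zero sends $R_0$ to zero. We therefore measure decreases by

$$D(W,X)=\Big(\sum_{i,j}\big[w_{ij}\log_+(w_{ij}/x_{ij})\big]^2\Big)^{1/2}.$$

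A term is $0$ if $w_{ij}=0$, and it is $\infty$ if $w_{ij}>0=x_{ij}$.

For symmetric $W\ne0$, fix a unit eigenvector $v$ for $\rho(W)$ and let

$$\kappa(W)=\Big(\sum_{(i,j)\in E}v_i^2v_j^2\Big)^{1/2}.$$

Set $\kappa(0)=1$ and $\omega_*(W)=\min\{\omega(W),\kappa(W)\tau\}$.

**Theorem 1.** Let $W,X\in\mathcal W$.

(a) In every class, $\rho(X)\ge\rho(W)-\omega(W)\max\{1,D(W,X)/\tau\}$. With $\omega^\circ$ in place of $\omega$, this holds for all $X\ge0$.

(b) In an undirected class, $\sigma_0\le\omega_*(W)\le\tau$ and $\rho(X)\ge\rho(W)-\omega_*(W)\max\{1,\|W-X\|_F/\tau\}$.

*Proof:* See Appendix B. ∎

## IV. Privacy Mechanism for $R_0$

### A. Ladder Mechanism

Fix a failure probability $\beta\in(0,1/2]$. Let $J=\lceil\log_2(2\sqrt n)\rceil$ for an undirected class and $J=\lceil\log_2N\rceil$ for a directed class. Put

$$K=\log\frac{3(J+1)}\beta>2,\qquad \sigma_j=2^j\sigma_0,\qquad \nu=\frac{\epsilon}{\lceil\epsilon\rceil}\le1.$$

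Let $H$ be the least multiple of $\nu$ that is at least $120K+12\log N$, and let $\mathcal H=\{0,\nu,2\nu,\dots,H\}$.

**Definition 3.** A *profile* is a function $\Psi(u)=u\,\ell(u)$, where $\ell:[0,\infty)\to[1,\infty)$ is concave and nondecreasing. A *ladder* is a function $L:\mathcal W\times\mathcal H\to[0,\bar R]$ such that

$$L(W',u+\nu)\le L(W,u)\quad\text{whenever }\|W-W'\|_F\le\nu\tau\text{ and }u<H. \tag{2}$$

It is *$\sigma$-accurate at $W$*, for the profile $\Psi$, if

$$\rho(W)-\sigma(1+\Psi(u))\le L(W,u)\le\rho(W)+\sigma\quad\text{for all }u\in\mathcal H. \tag{3}$$

◊

Let $U(X,a)=\max\{\rho(Y):Y\in\mathcal W,\ \|Y-X\|_F\le a\}$, and let $F$ be the matrix with entries $\min\{\bar w_{ij},\tau/\sqrt m\}$. We use the profiles $\Psi_i(u)=u\ell_i(u)$ given by

$$\ell_1(u)=1,\qquad \ell_2(u)=\ell_4(u)=1+2\log(1+u),\qquad \ell_3(u)=1+\log\min\{\Lambda,\,1+u\sqrt m\}.$$

With $X$ ranging over $\mathcal W$, define

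$$
\begin{aligned}
L_1(W,u)&=\inf\{\rho(X):\ \|W-X\|_F\le u\tau\},\\
L_2(W,u)&=\inf\Big\{U\Big(X,\frac{\tau}{1+u}\Big):\ X\ge\frac{W}{(1+u)^2},\ D(W,X)\le\tau\Psi_2(u)\Big\},\\
L_3(W,u)&=\inf\{\rho(X):\ X\ge F,\ x_{ij}\ge w_{ij}-u\tau\ \ \forall i,j,\ D(W,X)\le\tau\Psi_3(u)\}.
\end{aligned}
$$

Define $L_4$ like $L_2$, but let $X$, and $Y$ in the definition of $U$, range over all nonnegative matrices, and cap the result at $\bar R$. We use $L_1$ for undirected classes and $L_2,L_3,L_4$ for directed classes.

The function $D(\cdot,X)$ has a small Lipschitz constant only where $X$ is not far below $W$. In $L_2$, the radius $\tau/(1+u)$ serves as a reserve that is spent, step by step, to keep $X$ in that region.

**Lemma 5.** The functions $L_1,L_2,L_3,L_4$ are ladders. For the profiles $\Psi_1,\Psi_2,\Psi_3,\Psi_4$, they are $\sigma$-accurate at every $W$ with $\sigma=\omega_*(W),\ \omega(W),\ \omega(W),\ \omega^\circ(W)$, respectively.

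*Proof:* See Appendix C. ∎

**Mechanism 1.** Given $W$ and a ladder $L$ with profile $\Psi$:

1. For $0\le j\le J$ and $h\in\mathcal H$, form the possibly empty interval $I_j(h)=[L(W,h),T_j(h)]$, where
$$T_j(h)=\min_{u\in\mathcal H,\ u\le H-h}\big\{L(W,u)+\sigma_j(2+\Psi(u+h))\big\}.$$
Let $q_j(r)$ be the least $h$ with $r\in I_j(h)$, or $H$ if there is none. Let $h_j=\min_r q_j(r)$.
2. Draw $j$ with probability proportional to $e^{-\phi_j/6}$, where $\phi_0=h_0-6K$ and $\phi_j=\max\{h_j-6K,\ 6K-h_{j-1}\}$ for $j\ge1$.
3. Draw $r\in[0,\bar R+\sigma_j\Psi(1)]$ with density proportional to $e^{-q_j(r)/6}$.
4. If the class is undirected, draw Laplace noise $Z$ of scale $3\tau$. Project $r$ onto the interval with center $\rho(W)+Z$ and radius $3\tau\log(3/\beta)$.
5. Project the result onto $[\rho(\underline W),\bar R]$ and release it as $\tilde R_0$. ◊

Step 2 finds a scale that is not much larger than the modulus. Step 3 locates $R_0$ at that scale, and Step 4 limits the damage if either step fails.

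**Theorem 2.** Mechanism 1 is $\epsilon$-differentially private, and it has the following properties at every $W\in\mathcal W$.

(a) With probability at least $1-\beta$, we have $|\tilde R_0-R_0|\le\mathcal E$, where:

| Class | Ladder | $\mathcal E$ |
|---|---|---|
| Undirected | $L_1$ | $180K\,\omega_*(W)$ |
| Directed | $L_2$ | $180K\,\ell_2(60K)\,\omega(W)=O(K\log K)\,\omega(W)$ |
| Directed | $L_3$ | $180K\,\ell_3(60K)\,\omega(W)=O\big(K\log\min\{e\Lambda,Km\}\big)\,\omega(W)$ |
| Directed | $L_4$ | $180K\,\ell_4(60K)\,\omega^\circ(W)=O(K\log K)\,\omega^\circ(W)$ |

(b) Let $\mathcal R=(\mathbb E|\tilde R_0-R_0|^2)^{1/2}$, so that $\mathbb E|\tilde R_0-R_0|\le\mathcal R$ and $\mathrm{Var}|\tilde R_0-R_0|\le\mathcal R^2$. Then

$$
\begin{aligned}
\mathcal R&\le3\tau\big(\sqrt2+\log(3/\beta)\big)&&\text{for }L_1\text{ and every }\beta,\\
\mathcal R&=O(\log n)\,\omega_*(W)&&\text{for }L_1\text{ and }\beta=1/n,\\
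\mathcal R&\le\mathcal E+\sigma_0&&\text{for }L_2,L_3,L_4\text{ and }\beta=N^{-2}.
\end{aligned}
$$

For $L_2$, the last bound is $O(\log N\cdot\log\log N)\,\omega(W)$.

(c) With $L_1$, $L_3$ or $L_4$, the mechanism can be run in time polynomial in $1/\epsilon$ and the size of the input. Privacy is unchanged, and the error bounds grow by at most a constant factor. As usual, draws from the explicit one-dimensional distributions in Steps 2–4 are treated as exact.

*Proof:* See Appendix D. ∎

No spectral gap is assumed, and $\tau$ need not be small relative to the weights.

### B. Optimality

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for all $k,\epsilon>0$ and all integers $M\ge2$.

(a) Let $\beta\in(0,1/2]$ satisfy $\log(M/\beta)\ge4\max\{8,\epsilon\}$. There are an undirected class and a directed class, both with $K=\Theta(\log(M/\beta))$, with the following property. If an $\epsilon$-differentially private mechanism has error at most $A\,\omega(W)$ with probability at least $1-\beta$ at every $W$, then

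$$A\ge cK\quad\text{(undirected)},\qquad A\ge cK\log K\quad\text{(directed)}.$$

(b) Let $M\ge5\max\{8,\epsilon\}$. There are an undirected class with $\log n=\Theta(M)$ and a directed class with $\log N=\Theta(M)$ with the following property. If an $\epsilon$-differentially private mechanism has mean error at most $A\,\omega(W)$ at every $W$, then

$$A\ge c\log n\quad\text{(undirected)},\qquad A\ge c\log N\cdot\log\log N\quad\text{(directed)}.$$

The undirected edge sets are connected and the directed ones are complete. The directed bounds also hold with $\omega^\circ$ in place of $\omega$.

*Proof:* See Appendix E. ∎

Thus the factors for $L_1$, $L_2$ and $L_4$ are optimal over all classes, including their dependence on $\beta$. In particular, the extra factor $\log K$ for directed networks cannot be removed.

### C. Use of $\tilde R_0$ for Epidemic Analysis

By [1, Theorem 1], in the models considered there, some community has susceptible fraction at most $1/R_0$ at the disease-free equilibrium. Theorem 2 controls the private version of this bound.

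**Corollary 1.** If $\mathcal E<R_0$, then with probability at least $1-\beta$,

$$\Big|\frac1{\tilde R_0}-\frac1{R_0}\Big|\le\frac{\mathcal E}{R_0(R_0-\mathcal E)}.$$

*Proof:* The left side equals $|\tilde R_0-R_0|/(R_0\tilde R_0)$. Apply Theorem 2(a). ∎

In [1, Theorem 3], the quantity in the role of $\mathcal E$ must exceed $\sigma_{\rm BG}\sqrt{8.8n}$ for the stated probability to be positive. Here $\mathcal E\le180K\kappa(W)k/\epsilon$ in the same setting.

## V. Examples

*Regular networks.* Take a connected $d$-regular undirected graph with equal positive weights and public bounds $[0,b]$, where $b\ge k$. The calibration in [1] requires $\sigma_{\rm BG}^2\ge\tau b\sqrt{m/2}$, so the bound (1) on the mean error is at least of order $\sqrt{b\tau}\,(dn)^{3/4}$. The global sensitivity is at least $k/\sqrt2$, so the Laplace mechanism has mean error of order $\tau$. Since $\kappa(W)=\sqrt{d/n}$, Mechanism 1 with $\beta=1/n$ has mean error $O(\tau\sqrt{d/n}\,\log n)$.

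*A directed network.* Let $k=\epsilon=1$ and let $\lambda$ be large. Take three nodes with $w_{11}\in[0,2\lambda]$, $w_{32}\in[0,4]$ and the public weight $w_{23}=\lambda^2$. Then $R_0=\max\{w_{11},\lambda\sqrt{w_{32}}\}$, and the global sensitivity is at least $\lambda$.

At $w_{11}=\lambda$ and $w_{32}=0$ we have $\omega(W)=1$, but every value in $[\lambda,\sqrt2\lambda]$ is reached within two adjacency steps. The inverse sensitivity mechanism gives weight $e^{-t/2}$ to a value that is $t$ steps away, so its density is below $7/\lambda$ everywhere. Its error therefore exceeds $\lambda/28$ with probability at least $1/2$. For fixed $\beta$, Mechanism 1 with $L_3$ has error $O(\log\log\lambda\cdot\log\log\log\lambda)$.

*The example of [1].* For the complete graph on 15 nodes with $\epsilon=5$ and $k=0.01$, [1] bounds the mean error by $0.43$ and the variance by $0.19$. Theorem 2(b) with $\beta=0.05$ gives $0.034$ and $0.0011$. This gain comes from Step 4. Here $\kappa(W)=1$, and the plain Laplace mechanism has a still smaller bound. Our constants are not optimized, and our advantage over the Laplace mechanism is asymptotic.

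## VI. Conclusions

We determined, up to constants, how closely a differentially private release of $R_0$ can track the local modulus, for both undirected and directed networks. One computational question remains open. For a general directed edge set, we do not know how to evaluate $L_2$ in polynomial time. Its substitute $L_3$ replaces $\log K$ by $\log\min\{e\Lambda,Km\}$, while $L_4$ keeps the optimal factor but uses the unstructured modulus.

## Appendix

We record two facts used below. For any profile, $\ell$ is nondecreasing and $\ell(u)/u$ is nonincreasing. Hence

$$\Psi(u+t)\ge\Psi(u)+t\,\ell(u+t)\ge\Psi(u)+\Psi(t),\qquad \Psi(t)\le t^2\Psi(1)\ \text{ for }t\ge1. \tag{4}$$

Next, $\mathcal W$ is convex, so a segment of length $t\tau$ splits into $\lceil t/\epsilon\rceil$ adjacency steps. Every $\epsilon$-differentially private mechanism therefore satisfies

$$\mathbb P[\mathcal M(W)\in S]\le e^{t+\epsilon}\,\mathbb P[\mathcal M(W')\in S]\quad\text{if }\|W-W'\|_F\le t\tau. \tag{5}$$

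### A. Proof of Lemma 4

(a) Let $W'$ attain $\omega_0(W)$. The open intervals of radius $\omega_0(W)/2$ around $\rho(W)$ and $\rho(W')$ are disjoint. Suppose each is missed with probability at most $\pi$ at its own input. Then (5) gives $1-\pi\le e^2\pi$, so $\pi>1/9$.

(b) In the undirected case, take $X=(1+\sigma_0/R_0)W$. Since $w_{ij}\le R_0$ and $\|W\|_F\le\sqrt nR_0$, this matrix lies in $\mathcal W$ and within distance $\tau$ of $W$. It has $\rho(X)=R_0+\sigma_0$.

In the directed case, take an irreducible principal block of $W$ with spectral radius $R_0$ and positive Perron vector $v$. Let $p_{ij}=w_{ij}v_j/(R_0v_i)$ on this block and $p_{ij}=0$ elsewhere. The nonzero rows of $P$ are probability vectors, so $X=W+\sigma_0P$ lies in $\mathcal W$ and within distance $\tau$ of $W$. With $\theta=\sigma_0/(R_0+\sigma_0)$, the weighted AM–GM inequality gives

$$x_{ij}\ge\frac{R_0+\sigma_0}{R_0}\,w_{ij}\,(v_j/v_i)^\theta$$

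on the block. The right side is diagonally similar to $(R_0+\sigma_0)/R_0$ times the block. Hence $\rho(X)\ge R_0+\sigma_0$. ∎

### B. Proof of Theorem 1

(a) Assume $D=D(W,X)<\infty$. Replacing $X$ by $X\wedge W$ leaves $D$ unchanged and does not increase $\rho(X)$. We may thus assume that $X\le W$, and then the two matrices have the same support.

Let $X_\theta$ have entries $w_{ij}^{1-\theta}x_{ij}^\theta$ on this support and zeros elsewhere. For $\theta\in[0,1]$ we have $X\le X_\theta\le W$, so $X_\theta\in\mathcal W$. The inequality $1-e^{-y}\le y$ gives $\|W-X_\theta\|_F\le\theta D$. By Lemma 1, $\rho(X_\theta)$ is convex in $\theta$. Taking $\theta=1/\max\{1,D/\tau\}$, we obtain

$$\omega(W)\ge\rho(W)-\rho(X_\theta)\ge\theta\,(\rho(W)-\rho(X)).$$

The same argument applies to $\omega^\circ$.

(b) On symmetric nonnegative matrices, $\rho$ is the largest eigenvalue, which is convex. The argument above with $X_\theta=(1-\theta)W+\theta X$ proves the inequality with $\omega(W)$. The inequality with $\kappa(W)\tau$ follows from

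$$\rho(X)\ge v^TXv\ge\rho(W)-\kappa(W)\|W-X\|_F.$$

Clearly $\kappa(W)\le1$. For $W\neq0$ we also have $R_0=v^TWv\le\kappa(W)\|W\|_F\le\kappa(W)\sqrt nR_0$, so $\kappa(W)\tau\ge\sigma_0$. ∎

### C. Proof of Lemma 5

Clipping values to $[0,\bar R]$ preserves (2) and (3), so we may ignore the cap in $L_4$.

*Accuracy.* The lower bounds in (3) follow from Theorem 1 and $U(X,a)\ge\rho(X)$. For the upper bounds, take $X=W$ in $L_1,L_2,L_4$. In $L_3$, take $X=W\vee F$, which is feasible and within distance $\tau$ of $W$.

*Interlacing.* Let $\|W-W'\|_F\le\nu\tau$ and $u'=u+\nu$, and let $X$ be feasible for $(W,u)$. It suffices to find a matrix that is feasible for $(W',u')$ and has no larger objective. For $L_1$, the matrix $X$ itself works.

The function $w\log_+(w/x)$ is nonincreasing in $x$ and nondecreasing in $w$, with slope at most $1+\log_+(w/x)$. Applying this entrywise and using the triangle inequality, we get

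$$D(W',X')\le D(W,X)+(1+\log c)\,\nu\tau\quad\text{if }X'\ge X,\ \ W'\le cX',\ \ c\ge1. \tag{6}$$

For $L_3$, take $X'=X$. Then $x_{ij}\ge w'_{ij}-u'\tau$. On each edge, $w'_{ij}/x_{ij}\le\Lambda$. Moreover, either $x_{ij}=\bar w_{ij}\ge w'_{ij}$, or $x_{ij}\ge\tau/\sqrt m$ and so $w'_{ij}/x_{ij}\le1+u'\sqrt m$. Thus (6) applies with $1+\log c=\ell_3(u')$, and (4) gives $D(W',X)\le\tau\Psi_3(u')$.

For $L_2$ and $L_4$, take $X'=X\vee\big(W'/(1+u')^2\big)$. It lies between $X$ and $X\vee W'$, so it is admissible. Inequality (6) applies with $c=(1+u')^2$, and (4) gives $D(W',X')\le\tau\Psi_2(u')$. Hence $X'$ is feasible. Since $X\ge W/(1+u')^2$,

$$\|X'-X\|_F\le\frac{\nu\tau}{(1+u')^2}\le\frac\tau{1+u}-\frac\tau{1+u'}.$$

The ball of radius $\tau/(1+u')$ about $X'$ therefore lies in the ball of radius $\tau/(1+u)$ about $X$. So the objective does not increase. ∎

### D. Proof of Theorem 2

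**Privacy.** Let $\|W-W'\|_F\le\nu\tau$, and mark quantities computed from $W'$ with a prime. Fix $h<H$ in $\mathcal H$. For $u\le H-h-\nu$, property (2) gives

$$L(W',u)+\sigma_j\big(2+\Psi(u+h+\nu)\big)\ge L(W,u+\nu)+\sigma_j\big(2+\Psi(u+\nu+h)\big)\ge T_j(h).$$

So $T'_j(h+\nu)\ge T_j(h)$. Also $L(W',h+\nu)\le L(W,h)$, and therefore

$$I_j(h)\subseteq I'_j(h+\nu). \tag{7}$$

It follows that $q'_j(r)\le q_j(r)+\nu$, the case $q_j(r)=H$ being trivial. By symmetry, $|q'_j(r)-q_j(r)|\le\nu$.

An adjacent pair is joined by $\lceil\epsilon\rceil$ steps of length at most $\nu\tau$. Hence $q_j(r)$, $h_j$ and $\phi_j$ each change by at most $\epsilon$ between adjacent inputs. By Lemma 3, Steps 2 and 3 are each $\epsilon/3$-differentially private. So is Step 4, because Weyl's inequality gives $|\rho(W)-\rho(W')|\le k$ for adjacent symmetric matrices. Composition proves the claim.

**Part (a).** Let $L$ be $\sigma$-accurate at $W$, with $\sigma\ge\sigma_0$. We show that the error is at most $3\sigma\Psi(60K)$ with probability at least $1-\beta$. Lemma 5 then gives the table.

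*The scale.* If $L$ is $\sigma_j$-accurate at $W$, then (3) gives $T_j(0)\ge R_0+\sigma_j\ge L(W,0)$, so $h_j=0$. This holds whenever $\sigma_j\ge\sigma$. It also holds for $j=J$, because $\sigma_J\ge\bar R$ in the directed case and $\sigma_J\ge2\tau$ in the undirected case.

The least $j$ with $h_j\le6K$ therefore exists, and it has $\phi_j\le0$. So Step 2 returns an index with $\phi_j\ge6K$ with probability at most $(J+1)e^{-K}=\beta/3$. Otherwise $h_j<12K$, and either $j=0$ or $h_{j-1}>0$. In both cases $\sigma_j\le2\sigma$. Fix such a $j$ and put $a=\sigma_j\Psi(1)$.

*The location.* Choose $t\in\mathcal H\cap[1,2]$. Since $h_j<H$, the interval $I_j(h_j)$ is nonempty. By (4),

$$T_j(h_j+t)\ge T_j(h_j)+a\ge L(W,h_j)+a.$$

Also $L(W,h_j+t)\le L(W,h_j)$. Hence $q_j\le h_j+2\le13K$ on $[L(W,h_j),L(W,h_j)+a]$, and the normalizing constant in Step 3 is at least $ae^{-13K/6}$.

By (7) with $W'=W$, the intervals $I_j(h)$ increase with $h$. For real $h\in[1,H/2]$, the set $\{q_j\le h\}$ thus equals $I_j(h')$, where $h'$ is the largest point of $\mathcal H$ not exceeding $h$. Taking $u=h'$ in $T_j(h')$ bounds its length by $\sigma_j(2+\Psi(2h))\le6h^2a$. The whole sampling range has length at most $Na$. Writing $e^{-q/6}=\frac16\int_q^\infty e^{-h/6}dh$ and integrating over that range gives

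$$\int_{\{q_j>60K\}}e^{-q_j(r)/6}\,dr\le a\int_{60K}^\infty h^2e^{-h/6}\,dh+Na\,e^{-H/12}\le a\,(24000K^2+1)\,e^{-10K}.$$

Since $K\ge2$, it follows that

$$\mathbb P[q_j(r)>60K]\le(24000K^2+1)\,e^{-47K/6}\le e^{-K}\le\beta/3.$$

Outside this event, $r\in I_j(h)$ for some $h\le60K$. Using (3), and $u=0$ in $T_j(h)$, we get

$$R_0-\sigma\big(1+\Psi(60K)\big)\le r\le R_0+\sigma+2\sigma\big(2+\Psi(60K)\big).$$

As $\Psi(60K)\ge120$, this gives $|r-R_0|\le3\sigma\Psi(60K)$.

*The projections.* Projecting onto an interval that contains $R_0$ does not increase the error. The interval in Step 4 contains $R_0$ with probability $1-\beta/3$, and the interval in Step 5 always does.

**Part (b).** In the undirected case, put $b=3\tau\log(3/\beta)$. The error never exceeds $|Z|+b$, and $\mathbb EZ^2=18\tau^2$. This proves the first bound.

On the failure event of part (a), the error is at most $2b+(|Z|-b)_+$, and $\mathbb E(|Z|-b)_+^2=6\beta\tau^2$. By Minkowski's inequality,

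$$\mathcal R\le\mathcal E+2b\sqrt\beta+\tau\sqrt{6\beta}.$$

For $\beta=1/n$ we have $\tau\sqrt\beta=\sigma_0\le\omega_*(W)$ and $K=O(\log n)$, which proves the second bound.

In the directed case the error never exceeds $\bar R$, so $\mathcal R\le\mathcal E+\bar R\sqrt\beta$. For $\beta=N^{-2}$, the last term is at most $\sigma_0$ and $K=O(\log N)$.

**Part (c).** Steps 1–3 use $W$ only through the $O\big((1+1/\epsilon)\log(nN/\beta)\big)$ values $L(W,u)$, and each $q_j$ is piecewise constant with $O(|\mathcal H|)$ pieces.

Approximate values suffice. Let $\hat L$ be a deterministic approximation of $L$ within $\nu\sigma_0/2$, and put $L'=\hat L-\sigma_0(u+\nu/2)$. Then

$$L(W,u)-\sigma_0(u+\nu)\le L'(W,u)\le L(W,u)-\sigma_0u.$$

So $L'$ satisfies (2) exactly, and it satisfies (3) with $\sigma+\sigma_0\le2\sigma$ in place of $\sigma$. After clipping $L'$ to $[0,\bar R]$, the proofs above apply to it. In Step 4, compute $\rho(W)$ deterministically within $\min\{k,\tau\}/2$, and use scale $6\tau$ and radius $6\tau\log(3/\beta)+\tau$. The center then has sensitivity at most $2k$, so privacy is unchanged and only constants in the error bounds are affected.

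It remains to see that the ladder values are convex programs.

- $L_1$ minimizes the largest eigenvalue over the intersection of a box with a ball centered in the box.
- In $L_3$, use the variables $\log x_{ij}$ for $(i,j)\in E$, which range over a bounded box. The objective is convex by Lemma 1. The function $D(W,X)$ is convex because it is the Euclidean norm of a vector of nonnegative convex functions.
- In $L_4$, we have $U(X,a)=\max\{\rho(X+\Delta):\Delta\ge0,\ \|\Delta\|_F\le a\}$. This is monotone in $X$, so we may require $X\le W$. The variables $\log x_{ij}$, for $w_{ij}>0$, then range over a bounded box. The entries of $X+\Delta$ are zero or log-convex in these variables, so $U$ is convex by Lemma 1. By Lemma 2, it can be evaluated by bisection on $r$.

At $u=0$ the optimizers are explicit. For $u>0$, the constraint on $D$ in $L_3$ and $L_4$ has slack $\tau\Psi(u)\ge\tau\nu$ at the upper corner of the box. Moving all logarithmic variables by at most $\delta$ changes their objectives by a factor of at most $e^\delta$, and changes $D$ by at most $\delta\|W\|_F$. The ellipsoid method [17] therefore reaches the required additive accuracy in polynomial time. ∎

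### E. Proof of Theorem 3

Rescale the weights so that $\tau=1$. Put $h=\frac14\log(M/\beta)$ in part (a) and $h=M/5$ in part (b). In both cases $h\ge\max\{8,\epsilon\}$. We will construct $W_1,\dots,W_M\in\mathcal W$ and numbers $\lambda,g,Q>0$ such that

$$\|W_i-W_j\|_F\le2h,\qquad \rho(W_j)=\lambda+2^jg,\qquad \omega(W_j)\le2^jg/Q. \tag{8}$$

**From (8) to a lower bound.** Let $\mathbb P_j$ be the output law at $W_j$. By (5), $\mathbb P_1\ge e^{-3h}\,\mathbb P_j$. The intervals $S_j=[\lambda+\frac34 2^jg,\ \lambda+\frac54 2^jg]$ are disjoint.

In part (a), suppose $A\le Q/4$. Then $\mathbb P_j(S_j)\ge1-\beta\ge1/2$ for every $j$, so

$$\beta\ge\sum_{j\ge2}\mathbb P_1(S_j)\ge\frac M4e^{-3h}=\frac\beta4e^h.$$

This is impossible because $h\ge8$.

In part (b), suppose $A\le Q/8$. Markov's inequality gives $\mathbb P_M(S_M)\ge1/2$. An output in $S_M$ has error at least $2^Mg/4$ at $W_1$. The mean error at $W_1$ is thus at least $2^Mg\,e^{-3h}/8$, while by assumption it is at most $2g/8$. Hence $2^{M-1}\le e^{3M/5}$, which is false for $M\ge40$.

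So $A>Q/8$ in both parts.

**Undirected construction.** Let $C_j$ be the adjacency matrix of a cycle of length $p_j=4^{M+1-j}$, and let $\kappa_j=\sqrt{2/p_j}$, which is proportional to $2^j$. Define

$$Y_j(x)=\tfrac12\big(\lambda+\kappa_j(x-2)\big)C_j.$$

Then $\rho(Y_j(x))=\lambda+\kappa_j(x-2)$ and $\|Y_j(h)-Y_j(0)\|_F=h$. Choose $\lambda\ge2$ so large that, for all $j$ and $x\in\{0,h\}$, the two largest eigenvalues of $Y_j(x)$ differ by at least $1+1/\kappa_j$.

Give the cycle edges the bounds $[0,\lambda+h]$. Join consecutive cycles by vertex-disjoint edges with bounds $[0,\kappa_1]$. Let $W_j$ be block diagonal with blocks $Y_j(h)$ and $Y_i(0)$ for $i\ne j$. The first two conditions in (8) hold, with $2^jg=\kappa_j(h-2)$.

Let $\Delta$ be symmetric and supported on cycle $i$, with $\|\Delta\|_F\le1$. The constant unit vector $v$ on this cycle satisfies $|v^T\Delta v|\le\kappa_i$. If $z$ is a unit vector whose component orthogonal to $v$ has norm $\gamma$, then

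$$z^T(Y_i(x)+\Delta)z\le\rho(Y_i(x))-(1+1/\kappa_i)\gamma^2+\kappa_i+2\gamma+\gamma^2\le\rho(Y_i(x))+2\kappa_i.$$

So within distance 1 of $W_j$, every block $i\ne j$ has spectral radius at most $\lambda$, and the spectral radius of block $j$ moves by at most $2\kappa_j$. The joining edges add at most $\kappa_1$. Since $\sigma_0\le\kappa_1$, we obtain $\omega(W_j)\le3\kappa_j$.

Thus (8) holds with $Q=(h-2)/3$. As $4^M\le n<4^{M+1}$, we have $K=\Theta(h)$ in part (a) and $\log n=\Theta(h)$ in part (b). This proves the undirected bounds.

**Directed construction.** Let $p=\lceil\log h\rceil\ge3$, so that $h^{1/p}\le e$. Put

$$c_j=2^{j+p}(h+2),\qquad b_j=c_j^{p/(p-1)},\qquad \lambda=3c_M,\qquad a_j=\lambda-2^{1/p}c_j\ge1.$$

Let $C_j(x)$ be the $p\times p$ matrix with $b_j$ on the superdiagonal, $x$ in the lower left corner, and zeros elsewhere. Then $C_j(x)^p=c_j^pxI$, so $Y_j(x)=a_jI+C_j(x)$ has spectral radius $a_j+c_jx^{1/p}$.

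Again let $W_j$ be block diagonal with blocks $Y_j(h)$ and $Y_i(0)$ for $i\neq j$. Take the complete edge set on $n=Mp$ nodes, with all bounds equal to $[0,c_M^2]$. The first two conditions in (8) hold, with

$$2^jg=c_j\big(h^{1/p}-2^{1/p}\big)\ge\frac{c_j\log(h/2)}p. \tag{9}$$

We first bound increases of $\rho$. Let $x\in\{0,h\}$ and $z=c_i(x+2)^{1/p}$. Since $b_i\ge2^p(h+2)$, we have $z\le b_i/2$ and $\|C_i(x)\|_2=b_i$. Hence

$$\big\|(zI-C_i(x))^{-1}\big\|_2=\frac{\big\|\sum_{d=0}^{p-1}z^{p-1-d}C_i(x)^d\big\|_2}{z^p-c_i^px}<\frac{2b_i^{p-1}}{2c_i^p}=1.$$

Above the spectral radius, the resolvent of a nonnegative matrix is nonnegative and entrywise nonincreasing. Let $r=a_j+c_j(h+2)^{1/p}$. This exceeds both $\rho(W_j)$ and $\lambda=a_i+2^{1/p}c_i$, so every block of $(rI-W_j)^{-1}$ has norm below 1. By Lemma 2, all matrices within distance 1 of $W_j$ have spectral radius below $r$. The increase is therefore at most

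$$c_j\big((h+2)^{1/p}-h^{1/p}\big)\le\frac{2e\,c_j}{ph}.$$

We next bound decreases. If $X\ge0$ is within distance 1 of $W_j$, then each entry of block $j$ falls by at most 1. So

$$\rho(X)\ge a_j-1+c_jh^{1/p}\Big(1-\frac1{b_j}\Big)\Big(1-\frac1h\Big)^{1/p}.$$

We have $b_j\ge c_j\ge ph$ and $(1-1/h)^{1/p}\ge1-2/(ph)$. The decrease is thus at most $1+3ec_j/(ph)\le10c_j/(ph)$.

Since $\sigma_0\le1$, these bounds give $\omega(W_j)\le\omega^\circ(W_j)\le10c_j/(ph)$. By (9), condition (8) holds for both $\omega$ and $\omega^\circ$ with $Q=h\log(h/2)/10$.

Finally, $N=16+n^{3/2}c_M^2$, so $\log N=\Theta(M+\log h)$ and $J\ge M$. Hence $K=\Theta(h)$ in part (a) and $\log N=\Theta(h)$ in part (b). The bound $A>Q/8$ now proves the directed claims. ∎
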